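\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{asm}{A.1}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{\large\textsc{Strongly Mixing Data Can Have No Effective Sample Size: Empirical Processes in a 2-Smooth Banach Space with Applications to Statistical Learning and Expander Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that strong mixing gives no control of the supremum of an empirical process, even for classes that behave optimally with independent data and with martingales.
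We construct a 2-smooth Banach space whose linear functionals satisfy a uniform law of large numbers at rate $T^{-1/2}$ for bounded independent, martingale difference or sufficiently $\beta$-mixing data.
Under geometric strong mixing, with an arbitrarily small base, the same law holds at no rate at all.
The space has cotype $q$ for every $q>2$, which is best possible.
We also characterize the uniformly convex spaces in which strong mixing does yield a rate.
As a first application, empirical risk minimization for bounded linear regression is not uniformly consistent under geometric strong mixing.
As a second application, every sequence of bounded degree graphs with girth tending to infinity embeds coarsely into a uniformly convex space. Hence not every expander is a super-expander.
\end{abstract}

\section{Introduction}

Uniform bounds on the distance between sample averages and their expectations underlie many guarantees in statistics, econometrics and machine learning.
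For time series, such bounds are usually obtained by trading dependence for sample size.
One shows that $T$ dependent observations are as informative as $n$ independent ones, where $n$ is determined by $T$ and the mixing coefficients.
Amorino, Brownlees and Ghosh (2025) call $n$ the effective sample size.
They combine this idea with generic chaining and conclude that empirical risk minimization predicts about as well with dependent data as with independent data.

Their argument rests on coupling, and therefore on $\beta$-mixing.
Much of the econometric literature assumes instead the weaker condition of strong mixing, or $\alpha$-mixing (Andrews and Pollard, 1994; Jiang and Tanner, 2010).
Under this condition coupling is unavailable in infinite dimensions (Dehling, 1983).
This does not settle whether an effective sample size exists, since in Hilbert spaces the i.i.d.\ rate can be recovered without coupling (Dehling and Philipp, 1982).
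The natural next case is that of 2-smooth Banach spaces.
In these spaces martingales concentrate as they do on the real line (Pinelis, 1994), and linear prediction has regret of order $\sqrt T$ even against arbitrary sequences (Srebro, Sridharan and Tewari, 2011).
One might expect a class with these properties to tolerate very weak dependence.

Our main theorem shows that it need not.
We construct a single 2-smooth space and a constant $c>0$ with the following property.
For every $T$ and every $\rho>0$ there is a stationary sequence in the unit ball, with $\alpha(l)\le\rho^l$, whose sample mean is almost surely at distance at least $c$ from its expectation.
In the worst case, therefore, the effective sample size stays bounded as $T$ grows.
For a fixed sequence the convergence can be arbitrarily slow.
A second theorem identifies the obstruction: in a uniformly convex space, strong mixing yields a rate exactly when the unit ball does not admit expanders, in a sense defined below.

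We give two applications.
The first is a bounded linear regression model in which empirical risk minimization has the usual guarantees under $\beta$-mixing and has constant worst-case excess risk under geometric strong mixing.
The second concerns metric geometry.
Lafforgue (2008) and Mendel and Naor (2014) constructed super-expanders, that is, graphs that are expanders with respect to every uniformly convex space.
Whether every expander has this property was left open by Mendel and Naor (2014); see also Pisier (2010).
We show that no expander with unbounded girth has it. We are not aware of an earlier answer to this question.

Our work draws on two bodies of literature.
The first studies empirical processes with dependent data.
Under $\beta$-mixing, i.i.d.\ results are transferred by Nobel and Dembo (1993) and Yu (1994), and sharper rates are obtained by Deb and Mukherjee (2024) and Ziemann et al.\ (2024).
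Under strong mixing, Andrews and Pollard (1994), Scholze and Steland (2024) and Dedecker et al.\ (2026) impose bracketing conditions, which our class does not satisfy uniformly.
The second studies the geometry of trees and graphs.
We start from the analytic family of uniformly bounded representations of Pytlik and Szwarc (1986), in the form given for trees by Valette (1990).
We use ball carving with a random radius, as in Calinescu, Karloff and Rabani (2004).
That graphs of large girth look locally Euclidean was exploited for metric spaces by Charikar, Makarychev and Makarychev (2010), and Kondo (2012), following Gromov, embeds such expanders in CAT(0) spaces.
The new steps are to make the Pytlik--Szwarc vectors exactly local and to assemble the resulting local Hilbert norms into one uniformly convex norm.

Section \ref{sec:main} sets up the problem and states the main results.
Sections \ref{sec:learning} and \ref{sec:exp} contain the applications.
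Section \ref{sec:proof} derives the main theorem from two propositions, and Section \ref{sec:end} concludes.
All remaining proofs are in Appendix \ref{sec:app}.

\section{Basic Framework, Assumptions and Main Results}\label{sec:main}

Let $\B$ be a separable real Banach space, let $\mathcal Z$ be its closed unit ball and let $\Theta$ be the closed unit ball of $\B^*$.
Put $g_\theta(z)=\langle\theta,z\rangle$ and let $\{Z_t\}$ be a stationary sequence in $\mathcal Z$.
We study
\[
\Delta_T=\sup_{\theta\in\Theta}\Big|\frac1T\sum_{t=1}^T\big(g_\theta(Z_t)-\E g_\theta(Z_t)\big)\Big|
=\Big\|\frac1T\sum_{t=1}^T(Z_t-\E Z_t)\Big\|.
\]
Throughout, $\sigma_1,\sigma_2,\dots$ are independent random signs. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

The complexity of the class is restricted by the following condition.

\begin{asm}[Smoothness condition]
There is a constant $K\ge1$ such that for all $x,y\in\B$
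\[
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2 .
\]
\end{asm}

Such a space is called 2-smooth. Hilbert spaces and $L_p$ with $2\le p<\infty$ are examples.
A space is 2-convex if the reverse inequality holds with $K^{-2}$ in place of $K^2$. Such a space is uniformly convex.
Under A.1 every martingale difference sequence $\{U_t\}$ satisfies (Pinelis, 1994)
\begin{equation}\label{eq:mart}
\E\Big\|\sum_tU_t\Big\|^2\le CK^2\sum_t\E\|U_t\|^2 .
\end{equation}
In particular, the Rademacher and sequential Rademacher complexities of the class are of order $T^{-1/2}$.
We also recall that a space has type $p$ if $\|\sum_k\sigma_kx_k\|_{L_2}$ is at most a constant times $(\sum_k\|x_k\|^p)^{1/p}$ for all finite sequences $\{x_k\}$. It has cotype $q$ if the reverse inequality holds with exponent $q$.

Let $\F_t=\sigma(Z_s:s\le t)$ and $\mathcal G_t=\sigma(Z_s:s\ge t)$. The two mixing coefficients are
\[
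\alpha(l)=\sup_{A\in\F_0,\,B\in\mathcal G_l}|\Pp(A\cap B)-\Pp(A)\Pp(B)|,
\qquad
\beta(l)=\E\sup_{B\in\mathcal G_l}|\Pp(B\mid\F_0)-\Pp(B)| .
\]
The next bound follows from a standard martingale decomposition and serves as a benchmark.

\begin{prop}\label{prop:beta}
Suppose A.1 holds. Then
\[
\|\Delta_T\|_{L_2}\le\frac{CK}{\sqrt T}\Big(1+\sum_{j\ge0:\,2^j\le T}\sqrt{2^j\beta(2^j)}\Big).
\]
\end{prop}

Thus the effective sample size is of order $T$ whenever $\beta(l)\le l^{-\zeta}$ for some $\zeta>1$.

For $\rho\in(0,1)$, a \emph{$\rho$-chain} is a stationary reversible Markov chain $\{V_t\}$ whose transition operator has norm at most $\rho$ on centered square integrable functions.
By the Markov property, the maximal correlation between its past and its future at lag $l$ is at most $\rho^l$.
Hence every sequence of the form $Z_t=F(V_t)$ satisfies $\alpha(l)\le\rho^l$.

\begin{thm}[No effective sample size]\label{thm:main}
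There exist a separable Banach space $\B$, which satisfies A.1 and has cotype $q$ for every $q>2$, and a constant $c\in(0,1)$ such that the following hold for every $\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $T$ there are a finite state $\rho$-chain and a centered sequence $Z_t=F(V_t)$ in $\mathcal Z$ such that $\Delta_T\ge c$ almost surely.
\item[(ii)] For every sequence $b_T\to0$ there are a $\rho$-chain, a centered sequence $Z_t=F(V_t)$ in $\mathcal Z$ and an integer $T_0$ such that almost surely $\Delta_T\ge b_T$ for all $T\ge T_0$.
\end{enumerate}
\end{thm}

We comment on three aspects of this result.

First, the ergodic theorem gives $\Delta_T\to0$ for each fixed strongly mixing sequence, and part (ii) says that nothing quantitative can be added.
In particular, the central limit theorem can fail in a 2-smooth space for a bounded function of a reversible chain with a spectral gap.

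Second, the geometric conclusion is sharp.
A 2-smooth space of cotype $2$ is isomorphic to a Hilbert space (Kwapie\'n, 1972).
In a Hilbert space, the covariance inequality of Dehling and Philipp (1982) gives $\E\Delta_T^2\le CT^{-1}(1+\sum_{l<T}\alpha(l))$.

Third, the lower bound in (i) is attained on a finite subset of $\Theta$ that satisfies the sub-Gaussian increment condition and the coupling condition of Amorino, Brownlees and Ghosh (2025).
The constants in those conditions and Talagrand's functional $\gamma_2$ are bounded independently of $T$ and $\rho$, as we verify at the end of Section \ref{sec:proof}.
So $\beta$ cannot be replaced by $\alpha$ in their inequality.

Our second theorem explains when this phenomenon occurs.
For a positive sequence $a=\{a_l\}$, let $\mathcal E_T(a)$ be the supremum of $\|\Delta_T\|_{L_2}$ over all stationary sequences in $\mathcal Z$ with $\alpha(l)\le a_l$ for all $l\ge1$.
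We say that $\B$ \emph{admits expanders} if there are $\rho<1$ and $c'>0$ with the following property. For every $\delta>0$, some finite state $\rho$-chain and some map $F$ into $\mathcal Z$ satisfy
\begin{equation}\label{eq:admit}
\E\|F(V_1)-F(V_2)\|\le\delta,\qquad \E\|F(V_1)-\E F(V_1)\|\ge c' .
\end{equation}

\begin{thm}[Characterization]\label{thm:char}
Suppose $\B$ has an equivalent uniformly convex norm.
If $\B$ admits expanders, then $\inf_T\mathcal E_T(a)>0$ for some geometrically decaying sequence $a$.
Otherwise $\mathcal E_T(a)\to0$ for every sequence $a$ that tends to zero.
\end{thm}

The hypothesis holds under A.1 (Enflo, 1972).
A known argument (Ozawa, 2004) shows that $\B$ does not admit expanders if there is a uniform homeomorphism $\psi$ from $\mathcal Z$ onto a subset of a Hilbert space.
Indeed, $\psi$ is bounded, so $\E\|\psi(F(V_1))-\psi(F(V_2))\|^2\to0$ as $\delta\to0$.
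By the spectral gap, the variance of $\psi(F(V_1))$ tends to zero.
Two independent copies of $F(V_1)$ are then close in probability, which contradicts \eqref{eq:admit}.
Such a map $\psi$ exists for $L_p$ with $1<p<\infty$, and for every uniformly convex space with an unconditional basis (Benyamini and Lindenstrauss, 2000, Ch.~9).
Strong mixing therefore yields a rate in all these spaces, which is why Theorem \ref{thm:main} requires a new one.

\section{Application to Statistical Learning Theory}\label{sec:learning}

Let $\B$ and $c$ be as in Theorem \ref{thm:main} and put $y=128/c^4$.
Consider a stationary time series $\{(Y_t,Z_t)\}$ with target $|Y_t|\le y$ and predictors $Z_t\in\mathcal Z$.
The prediction rules are
\[
\mathcal H=\{z\mapsto a+\langle\theta,z\rangle:\ a^2+\|\theta\|^2\le1\}.
\]
For a fixed rule $h$, the risk and the empirical risk are
\[
R(h)=\E(Y_1-h(Z_1))^2,\qquad R_T(h)=\frac1T\sum_{t=1}^T(Y_t-h(Z_t))^2 .
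\]
An empirical risk minimizer (ERM) $\hat h$ is any minimizer of $R_T$ over $\mathcal H$.
Note that the model depends neither on $T$ nor on the mixing rate.

\begin{prop}\label{prop:erm}
(i) For every such time series and every $1\le l\le T$,
\[
\E R(\hat h)-\inf_{h\in\mathcal H}R(h)\le C\big(\sqrt{l/T}+\beta(l)\big).
\]
(ii) For every $T$ and every $\rho\in(0,1)$ there is such a time series, with $\alpha(l)\le\rho^l$ for all $l\ge1$, for which almost surely every ERM satisfies
\[
R(\hat h)\ge\inf_{h\in\mathcal H}R(h)+1 .
\]
\end{prop}

Part (i) is the familiar oracle inequality with effective sample size $T/l$.
Part (ii) shows that it has no counterpart in terms of $\alpha(l)$ with a vanishing remainder, although the problem is convex and all variables are bounded.
The lower bound concerns the ERM. We make no claim about procedures that exploit the time order of the sample.

\section{Application to Expander Graphs}\label{sec:exp}

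All graphs below are finite and connected, and $d$ denotes the graph distance. The girth of a graph is the length of its shortest cycle.
Consider a sequence of $D$-regular graphs $G_j=(\V_j,E_j)$ with $|\V_j|\to\infty$.
It is an expander with respect to a Banach space $\X$ if, for some $\gamma<\infty$, all $j$ and all $F:\V_j\to\X$,
\begin{equation}\label{eq:poinc}
\frac1{|\V_j|^2}\sum_{u,v\in\V_j}\|F(u)-F(v)\|^2\le\frac{\gamma}{|E_j|}\sum_{\{u,v\}\in E_j}\|F(u)-F(v)\|^2 .
\end{equation}
It is an expander if this holds for $\X=\R$, and a super-expander if it holds for every uniformly convex $\X$.

\begin{thm}\label{thm:girth}
Let $G_j$ be graphs with uniformly bounded degrees and with girth tending to infinity.
Then there are a 2-convex Banach space $\X$, maps $F_j:\V_j\to\X$ and a function $\phi$ with $\phi(r)\to\infty$ as $r\to\infty$ such that
\[
\phi(d(u,v))\le\|F_j(u)-F_j(v)\|\le d(u,v)\qquad\text{for all $j$ and all $u,v\in\V_j$.}
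\]
\end{thm}

\begin{corollary}\label{cor:exp}
(i) Every super-expander has bounded girth. In particular, there are expanders that are not super-expanders.

(ii) There is a separable uniformly convex space whose unit ball is not uniformly homeomorphic to any subset of a Hilbert space.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We seek a norm in which neighboring vertices of a graph are close and distant vertices are not.
A random walk on an expander then forgets its past quickly, as measured by correlations, while hardly moving in norm.
The difficulty is to keep the convexity constant of the norm bounded.
We write $\{e_v\}$ for the standard basis of $\R^\V$ and $\|\cdot\|_p$ for the $\ell_p$ norm.

We begin with trees. The next proposition provides one Hilbert seminorm for each choice of root.

\begin{prop}[Local Hilbert structure]\label{prop:tree}
For every $\eps\in(0,1)$ there are an integer $m=m(\eps)$, a real Hilbert space $W$ and vectors $a_k,b_k\in W$, $k\ge0$, that vanish for $k\ge m$ and have the following property.

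Take a finite tree with vertex set $\V$. For $o,v\in\V$, let $\xi^o(v)\in\ell_2(\V;W)$ have coordinate $a_{d(o,v)}$ at $o$, coordinate $b_{d(u,v)}$ at every other vertex $u$ of the path from $o$ to $v$, and coordinate $0$ elsewhere.
For $x\in\R^\V$ put $|x|_o=\|\sum_vx(v)\xi^o(v)\|$. Then
\begin{enumerate}
\item[(i)] $|x|_{o'}\le10|x|_o$ for all $x$, $o$ and $o'$;
\item[(ii)] $1/2\le|e_v|_v\le1$ for all $v$, and $|e_u-e_v|_u\le2\eps$ for all neighbors $u,v$.
\end{enumerate}
\end{prop}

Two features matter. The seminorms are equivalent with a constant that does not depend on $\eps$. They are also local, since $\xi^o(u)$ and $\xi^o(v)$ are orthogonal when $d(u,v)\ge2m$.

We next pass to graphs of large girth.
A finite sequence $\{x_k\}$ is called predictable if each $x_k$ is a function of $\sigma_1,\dots,\sigma_{k-1}$.

\begin{prop}[From local to global]\label{prop:graph}
Let $D\ge2$, $\eps\in(0,1)$, $p\in[3/2,2)$ and $m=m(\eps)$.
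There is a number $g(D,\eps,p)$ such that the following holds for every graph with degrees at most $D$ and girth at least $g(D,\eps,p)$.
There are a norm $\|\cdot\|$ on $\R^\V$ and linear functionals $\{f_v\}_{v\in\V}$ of norm at most one such that
\begin{enumerate}
\item[(i)] $\|e_v\|\le11$ and $\|e_u-e_v\|\le21\eps\,d(u,v)$;
\item[(ii)] $f_v(e_v)\ge1/4$, and $f_v(e_u)=0$ when $d(u,v)\ge m$;
\item[(iii)] $\sum_k\E\|x_k\|^2\le C\,\E\|\sum_k\sigma_kx_k\|^2$ for every predictable sequence;
\item[(iv)] $\E\|\sum_k\sigma_kx_k\|^2\le C(\sum_k\|x_k\|^p)^{2/p}$ for every deterministic sequence.
\end{enumerate}
The constant $C$ does not depend on $D$, $\eps$, $p$ or the graph.
\end{prop}

The idea of the proof is the following.
A vector with few nonzero coordinates sees only a forest, where Proposition \ref{prop:tree} supplies a Hilbert seminorm.
We extend these seminorms to all vectors and add the term $\eps\|x\|_p$.
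Because $p<2$, a bounded martingale then splits into a part that uses boundedly many coordinates and a part that is very small in $\ell_2$.
The first part is a martingale in a Hilbert space. The second is negligible by locality.

We use two known results.
First, a Banach space that satisfies (iii) has an equivalent 2-convex norm (Pisier, 1975, Theorem 3.1), and the dual of a 2-convex norm is 2-smooth (Ball, Carlen and Lieb, 1994).
Second, for every prime $\ell\equiv1\pmod4$ there are $(\ell+1)$-regular graphs of arbitrarily large girth on which the stationary simple random walk is a $\rho$-chain with $\rho=2\sqrt\ell/(\ell+1)$ (Lubotzky, Phillips and Sarnak, 1988).

\paragraph{The space.}
For $j\ge1$ put $\eps_j=1/(200j)$, $p_j=2-1/(2j)$ and $m_j=m(\eps_j)$.
Choose a prime $\ell_j\ge4j^2$ with $\ell_j\equiv1\pmod 4$ and put $D_j=\ell_j+1$.
Let $G_j$ be one of the $D_j$-regular graphs just described, with girth at least $g(D_j,\eps_j,p_j)$ and with $|\V_j|\ge(200D_j^{m_j})^2$.
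The walk on $G_j$ is a $\rho$-chain for every $\rho\ge1/j$.
Let $\X_j$ be the normed space given by Proposition \ref{prop:graph}, and let $\X$ be the $\ell_2$-sum of the spaces $\X_j$.

Summing (iii) over $j$ shows that $\X$ satisfies (iii).
Hence $\X^*$, which is the $\ell_2$-sum of the spaces $\X_j^*$, has a 2-smooth norm $\|\cdot\|_\B$ such that
\[
\|z\|_\B\le\|z\|_{\X^*}\le C_0\|z\|_\B
\]
for some $C_0\ge1$. This defines $\B$. We put $c=1/(250C_0)$.

Fix $s\in(1,2)$. By (iv), the spaces $\X_j$ with $p_j\ge s$ have type $s$ with a common constant.
The remaining spaces are finite in number and finite dimensional.
So, for some $C_s$ and all $x_k=(x_{kj})_j\in\X$, Minkowski's inequality gives
\[
\E\Big\|\sum_k\sigma_kx_k\Big\|^2\le C_s\sum_j\Big(\sum_k\|x_{kj}\|^s\Big)^{2/s}\le C_s\Big(\sum_k\|x_k\|^s\Big)^{2/s}.
\]
Thus $\X$ has type $s$ for every $s<2$, and by duality $\B$ has cotype $q$ for every $q>2$.

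\paragraph{Part (i).}
Let $\{V_t\}$ be the stationary walk on $G_j$ and let $\bar f$ be the average of the functionals $f_v$.
Put $F_j(v)=(f_v-\bar f)/2$. Then $F_j(V_t)$ is centered and lies in the unit ball of $\X_j^*$.
For $t\le j$ we have $d(V_1,V_t)\le j$, so Proposition \ref{prop:graph} gives
\[
f_{V_t}(e_{V_1})\ge\frac14-21\eps_jj=\frac{29}{200}.
\]
For each $u$, at most $D_j^{m_j}$ vertices $v$ have $f_v(e_u)\ne0$. Hence $|\bar f(e_u)|\le11/200$.
It follows that, almost surely and for all $T\le j$,
\begin{equation}\label{eq:lower}
\Big\|\frac1T\sum_{t=1}^TF_j(V_t)\Big\|_{\X_j^*}\ge\frac1T\sum_{t=1}^TF_j(V_t)\Big(\frac{e_{V_1}}{11}\Big)\ge\frac{18}{200\cdot22}\ge\frac1{250}.
\end{equation}
Taking $j\ge\max\{T,1/\rho\}$ and $Z_t=F_j(V_t)$ proves (i).

\paragraph{Part (ii).}
We may assume that $b_T$ is nonincreasing.
Choose $1/\rho\le j_1<j_2<\cdots$ with $b_{j_i}\le c2^{-i-1}$.
Run independent stationary walks $V_t^{(i)}$ on the graphs $G_{j_i}$.
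Their joint transition operator is the tensor product of the individual ones, so together they form a $\rho$-chain.
Put
\[
Z_t=\sum_{i\ge1}2^{-i}F_{j_i}(V_t^{(i)}).
\]
If $j_i<T\le j_{i+1}$, then \eqref{eq:lower}, applied to the component in $\X^*_{j_{i+1}}$, gives $\Delta_T\ge c2^{-i-1}\ge b_T$.
This completes the proof of the theorem. \qed

\medskip
It remains to verify the third comment after Theorem \ref{thm:main}.
By \eqref{eq:lower}, the bound in (i) is attained on the points $\theta_u=e_u/(11C_0)\in\Theta$, $u\in\V_j$.
Each $g_{\theta_u}(Z_t)$ is the centered version of a variable that is bounded by one and is nonzero with probability at most $|\V_j|^{-1/2}$.
Its sub-Gaussian norm is therefore at most $C(\log|\V_j|)^{-1/2}$.
So the increment condition holds for the metric in which distinct points are at distance $(\log|\V_j|)^{-1/2}$, and $\gamma_2\le C$ for this metric.
The coupling condition holds because every $g_\theta$ is 1-Lipschitz on the bounded set $\mathcal Z$.

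\section{Conclusion}\label{sec:end}

Under $\beta$-mixing, guarantees for independent data survive once the sample size is replaced by an effective sample size.
We have shown that no such principle holds under strong mixing, even for linear classes with optimal martingale behavior and under geometric mixing with an arbitrarily small base.
In uniformly convex spaces the only obstruction is the presence of expanders in the unit ball, and this obstruction does occur.
Guarantees for strongly mixing data must therefore use information beyond Rademacher complexity or its sequential version, such as bracketing numbers or a Hilbert structure.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
Put $U_{t,j}=\E(Z_t\mid\F_{t-2^j})-\E Z_t$.
Then $\|U_{t,j}\|\le2$ and $\E\|U_{t,j}\|\le2\beta(2^j)$, so $\|U_{t,j}\|_{L_2}\le2\sqrt{\beta(2^j)}$.
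Let $J$ be the largest integer with $2^J\le T$ and write
\[
Z_t-\E Z_t=\big(Z_t-\E(Z_t\mid\F_{t-1})\big)+\sum_{j<J}(U_{t,j}-U_{t,j+1})+U_{t,J}.
\]
Now sum over $t\le T$ and take $L_2$ norms.
By \eqref{eq:mart}, the first term contributes at most $CK\sqrt T$.
The variables $U_{t,j}-U_{t,j+1}$ are martingale differences along each of the $2^j$ residue classes of $t$ modulo $2^j$, and each class has at most $2T/2^j$ elements.
They therefore contribute at most $CK\sqrt{T2^j\beta(2^j)}$.
The last term contributes at most $2T\sqrt{\beta(2^J)}\le C\sqrt{T2^J\beta(2^J)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
If \eqref{eq:admit} holds, then $Z_t=F(V_t)$ satisfies $\E\Delta_T\ge c'-T\delta$.
Letting $\delta\to0$ gives $\mathcal E_T(a)\ge c'$ for $a_l=\rho^l$.

Conversely, suppose that $a_l\to0$ and that $\mathcal E_T(a)$ does not tend to zero. We show that $\B$ admits expanders.
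Neither property is affected by an equivalent renorming, so we may assume that $\B$ is uniformly convex. Then so is $L_2(\B)$ (Day, 1941).
The sequence $T\mathcal E_T(a)$ is subadditive, so $\mathcal E_T(a)$ converges to its infimum $\eta\in(0,2]$.
Fix $l$ with $a_l\le\kappa:=\eta^2/400$.

For each $n$ take an admissible process with $\|\Delta_{2n+l}\|_{L_2}\ge\eta-1/n$.
Let $U$ and $U'$ be the centered averages of the first $n$ and the last $n$ of these $2n+l$ observations.
They have the same law, their norms are at most $2$, and their strong mixing coefficient is at most $\kappa$.
As $n\to\infty$,
\[
\|U\|_{L_2}\le\eta+o(1),\qquad\|(U+U')/2\|_{L_2}\ge\eta-o(1).
\]
Hence $\|U\|_{L_2}\to\eta$ and, by uniform convexity, $\|U-U'\|_{L_2}\to0$.
Apply to $U$ and $U'$ the same finitely valued approximation of the identity map of the ball of radius $2$.
We may then assume that their common law $\pi$ has finite support and that
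\[
\E\|U-U'\|\to0,\qquad\|\E U\|\to0,\qquad\E\|U\|\ge\eta^2/2-o(1).
\]

From now on all sets are subsets of the support of $\pi$.
Let $Q$ be the average of the laws of $(U,U')$ and $(U',U)$. Then $Q(A\times A^c)\ge\pi(A)\pi(A^c)-\kappa$ for every $A$.
Call $A$ isolated if $\pi(A)\le5/8$ and $Q(A\times A^c)\le\pi(A)/8$.
The previous inequality shows that isolated sets satisfy $\pi(A)\le4\kappa$.
Let $A$ be a maximal isolated set, possibly empty.
If $B\subset A^c$ is nonempty and $\pi(B)\le1/2$, then $\pi(A\cup B)\le5/8$ and $A\cup B$ is not isolated. Therefore
\[
Q\big(B\times(A^c\setminus B)\big)\ge\frac{\pi(A\cup B)}8-Q(A\times A^c)\ge\frac{\pi(B)}8 .
\]

Consider the chain on $A^c$ that moves from $x$ to $x'\ne x$ with probability $Q(\{(x,x')\})/(2\pi(x))$ and otherwise stays at $x$.
It is reversible for $\pi(\cdot\mid A^c)$, its eigenvalues are nonnegative, and its conductance is at least $1/16$.
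The spectral gap is at least half the squared conductance (Sinclair and Jerrum, 1989).
So the stationary version is a $\rho$-chain with $\rho=1-1/512$.
Moreover, $\E\|V_1-V_2\|\le\E\|U-U'\|\to0$.
The law of $V_1$ is within $4\kappa$ of $\pi$ in total variation, so for large $n$
\[
\E\|V_1-\E V_1\|\ge\E\|U\|-\|\E U\|-24\kappa\ge\eta^2/4 .
\]
The map $F(x)=x/2$ therefore satisfies \eqref{eq:admit} with $c'=\eta^2/8$.
\end{proof}

\subsection{Proofs for Sections \ref{sec:learning} and \ref{sec:exp}}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
(i) The excess risk is at most $2\sup_h|R_T(h)-R(h)|$.
Split the sample into $l$ residue classes, each of size at most $2T/l$.
By Berbee's (1979) lemma, each class can be coupled with an i.i.d.\ sample so that each observation is changed with probability at most $\beta(l)$.
The loss is bounded, so this replacement changes the expected supremum by at most $C\beta(l)$.
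The loss is also Lipschitz in the prediction on its bounded range.
Symmetrization, the contraction principle and \eqref{eq:mart} bound the expected supremum of the centered sum over each i.i.d.\ class by $C\sqrt{T/l}$.
Adding the $l$ classes and dividing by $T$ gives the claim.

(ii) Take $\{Z_t\}$ from Theorem \ref{thm:main}(i) and put $Y_t=y$.
Let $\bar Z$ be the sample mean and let $s=\|\bar Z\|\ge c$.
Since $h^2\le2$ on $\mathcal Z$ for every $h\in\mathcal H$,
\[
0\le R_T(h)-y^2+2y\big(a+\langle\theta,\bar Z\rangle\big)\le2 .
\]
The maximum of $a+\langle\theta,\bar Z\rangle$ over $\mathcal H$ is $\sqrt{1+s^2}$.
Hence every ERM satisfies $\hat a+s\|\hat\theta\|\ge\sqrt{1+s^2}-1/y$.
The point $(\hat a,\|\hat\theta\|)$ of the unit disc is therefore within $\sqrt{2/y}=c^2/8$ of the unit vector $(1,s)/\sqrt{1+s^2}$.
Since $(1+c^2)^{-1/2}\le1-c^2/4$, we obtain $\hat a\le1-c^2/8$.
As $Z_t$ is centered,
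\[
R(\hat h)\ge(y-\hat a)^2\ge(y-1)^2+(y-1)c^2/4\ge(y-1)^2+1 .
\]
The constant rule $h=1$ has risk $(y-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:girth}]
Let $D\ge2$ bound the degrees, and put $m_i=m(2^{-i})$ and $g_i=g(D,2^{-i},3/2)$.
Let $I_j$ be the largest $i\le j$ such that the girth of $G_j$ is at least $\max\{g_1,\dots,g_i\}$, with $I_j=0$ if there is none. Then $I_j\to\infty$.
For $1\le i\le I_j$, let $\X_{ij}$ be the space that Proposition \ref{prop:graph} assigns to $G_j$ with $\eps=2^{-i}$ and $p=3/2$.
Let $\X$ be the $\ell_2$-sum of all these spaces.
Let $F_j(v)$ have component $e_v$ in each $\X_{ij}$ with $i\le I_j$, and component zero elsewhere.

By Proposition \ref{prop:graph}(i), each $F_j$ is $21$-Lipschitz.
Fix $i$. Only finitely many graphs have $I_j<i$.
Suppose that $d(u,v)$ exceeds their diameters and also exceeds $m_1,\dots,m_i$.
Then Proposition \ref{prop:graph}(ii) shows that at least $i$ components of $F_j(u)-F_j(v)$ have norm at least $1/4$.
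Hence $\|F_j(u)-F_j(v)\|\ge\sqrt i/4$.
Finally, $\X$ satisfies Proposition \ref{prop:graph}(iii), so it has an equivalent 2-convex norm. Rescaling the maps completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
(i) If the girth is unbounded, apply Theorem \ref{thm:girth} along a subsequence.
The right side of \eqref{eq:poinc} stays bounded.
The left side diverges, because for each $r$ the proportion of pairs within distance $r$ tends to zero.
The graphs of Lubotzky, Phillips and Sarnak (1988) are expanders with unbounded girth.

(ii) Give the space of Theorem \ref{thm:main} an equivalent uniformly convex norm.
By Theorems \ref{thm:main}(i) and \ref{thm:char}, it admits expanders. Now apply the argument that follows Theorem \ref{thm:char}.
\end{proof}

\subsection{Proofs for Section \ref{sec:proof}}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Let $\Omega=\{z\in\mathbb C:|1-z|<2(1-|z|)\}$.
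This is an open convex subset of the unit disc that contains $[0,1)$.
Let $w=\sqrt{1-z^2}$ be the principal branch. On $\Omega$ we have $|w|^2\le4(1-|z|)$.

\emph{Step 1: changing the root.} This step is the construction of Pytlik and Szwarc.
For $x\in\R^\V$ and $z\in\Omega$, let $\Xi^o(z)\in\mathbb C^\V$ have coordinates
\[
\Xi^o_o(z)=\sum_vx(v)z^{d(o,v)},\qquad\Xi^o_u(z)=w\sum_{v:\,u\in[o,v]}x(v)z^{d(u,v)}\quad(u\ne o),
\]
where $[o,v]$ is the path from $o$ to $v$.

Suppose first that $o$ and $o'$ are neighbors, so that the edge between them splits the tree into two sides.
Let $A$ be the sum of $x(v)z^{d(o,v)}$ over the side of $o$, and let $B$ be the sum of $x(v)z^{d(o',v)}$ over the side of $o'$.
The coordinates at $(o,o')$ are $(A+zB,\,wB)$ for the root $o$ and $(wA,\,zA+B)$ for the root $o'$. All other coordinates agree.
So moving the root applies the map $(s,s')\mapsto(ws-zs',\,zs+ws')$ to these two coordinates.

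In general, let $u_0=o,\dots,u_k=o'$ be the path between the two roots.
Composing the maps above gives $\Xi^{o'}(z)=U(z)\Xi^o(z)$, where the entries of the matrix $U(z)$ are polynomials in $z$ and $w$.
This matrix fixes the coordinates off the path. On the path it sends $(s_0,\dots,s_k)$ to $(s_0',\dots,s_k')$, where
\[
t_j=z^js_0+w\sum_{i=1}^jz^{j-i}s_i,\qquad s_j'=wt_j-zs_{j+1}\quad(j<k),\qquad s_k'=t_k .
\]
Young's inequality and the Cauchy--Schwarz inequality give
\[
\|wt\|_2\le\frac{|w|\,|s_0|}{\sqrt{1-|z|^2}}+\frac{|w|^2\|s\|_2}{1-|z|}\le6\|s\|_2,\qquad
|t_k|\le|s_0|+\frac{|w|\,\|s\|_2}{\sqrt{1-|z|^2}}\le3\|s\|_2 .
\]
Hence $\|s'\|_2\le10\|s\|_2$, so $U(z)$ has operator norm at most $10$ for every $z\in\Omega$.

\emph{Step 2: making the vectors local.}
Choose a probability measure $\lambda$ on $\Omega$ whose density is bounded below by a positive constant and which satisfies $\int|1-z|\,d\lambda\le\eps^2$.
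This is possible because $1$ is in the closure of $\Omega$.
Let $W$ be the space of holomorphic functions on $\Omega$ that belong to $L_2(\lambda)$, regarded as a real inner product space.
By the mean value property, convergence in $W$ implies locally uniform convergence.
So $W$ is a Hilbert space, and the subspace $W_m$ of functions that vanish to order at least $m$ at $0$ is closed.

Since $\Omega$ is connected, the subspaces $W_m$ decrease to $\{0\}$.
The orthogonal projections $P_m$ onto $W_m^\perp$ therefore converge strongly to the identity.
Choose $m$ with $\|P_m1\|\ge1/2$ and put
\[
a_k=P_m(z^k),\qquad b_k=P_m(wz^k).
\]
These vectors vanish for $k\ge m$.

With this choice, $|x|_o$ is the distance from $\Xi^o$ to $\ell_2(\V;W_m)$ in $\ell_2(\V;W)$.
Multiplication by the holomorphic matrix $U$ has norm at most $10$ on $\ell_2(\V;W)$ and maps $\ell_2(\V;W_m)$ into itself. This proves (i).
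For (ii), note that $|e_v|_v=\|P_m1\|$. For neighbors $u$ and $v$,
\[
|e_u-e_v|_u^2=\|a_0-a_1\|^2+\|b_0\|^2\le\int\big(|1-z|^2+|1-z^2|\big)\,d\lambda\le4\eps^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Define, in this order,
\[
\Gamma=100D^{2m},\qquad\tau=(\eps^p/\Gamma)^{1/(2-p)},\qquad n=\lceil(\eps\tau)^{-p}\rceil,\qquad L=\lceil8mn^2\Gamma/\eps^2\rceil,
\]
and put $g(D,\eps,p)=9L$. Note that $n\ge2$.

Every closed ball $B(o,2L)$ induces a tree whose distances agree with those of the graph.
So $\xi^o(v)\in\ell_2(\V;W)$ is defined for $v\in B(o,L)$, and $|x|_o$ is defined for $x$ supported in $B(o,L)$.
Applying Proposition \ref{prop:tree} in the tree $B(o,2L)$ gives
\begin{equation}\label{eq:root}
|x|_{o'}\le10|x|_o\qquad\text{if $x$ is supported in }B(o,L)\cap B(o',L).
\end{equation}
In particular $\|\xi^o(v)\|\le10$.
Moreover, $\xi^o(u)\perp\xi^o(v)$ when $d(u,v)\ge2m$, and at most $D^{2m}$ vertices lie at distance less than $2m$ from a given one.
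The absolute row sums of the Gram matrix are thus at most $\Gamma$, so $|x|_o^2\le\Gamma\|x\|_2^2$.

\emph{Step 1: the norm.}
For a finite list of vertices $\omega=(o_1,\dots,o_k)$ and $r\in\{1,\dots,L\}$, define the disjoint cells
\[
C_{i,r}=B(o_i,r)\setminus\bigcup_{j<i}B(o_j,r),\qquad i=1,\dots,k .
\]
Define a linear map $J_\omega$ from $\R^\V$ into the Hilbert space $\ell_2(\mathbb N\times\{1,\dots,L\};\ell_2(\V;W))$ by
\[
(J_\omega x)_{i,r}=\frac1{\sqrt L}\sum_{v\in C_{i,r}}x(v)\xi^{o_i}(v)\quad(i\le k),\qquad(J_\omega x)_{i,r}=0\quad(i>k).
\]
Then
\[
\|J_\omega x\|^2=\frac1L\sum_{r=1}^L\sum_{i=1}^k|x1_{C_{i,r}}|_{o_i}^2\le\Gamma\|x\|_2^2 .
\]
Appending vertices to $\omega$ leaves the existing cells unchanged, so it can only increase $\|J_\omega x\|$.
If $x$ is supported on the vertices of $\omega$, then appending does not change $J_\omega x$ at all, because for every $r$ those vertices are already covered by the existing cells.
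Put
\[
N(x)=\max_{\omega\text{ of length}\le n}\|J_\omega x\|,\qquad\|x\|=\big(N(x)^2+\eps^2\|x\|_p^2\big)^{1/2}.
\]
Then $N$ is a seminorm with $N(x)^2\le\Gamma\|x\|_2^2$, and $\|\cdot\|$ is a norm.

\emph{Step 2: sparse vectors.}
We claim that if $\omega$ has length at most $n$ and $x$ is supported on its vertices, then
\begin{equation}\label{eq:sparse}
\|J_\omega x\|^2\le N(x)^2\le100\|J_\omega x\|^2+\eps^2\|x\|_2^2 .
\end{equation}
The first inequality is clear.
For the second, take a list that attains $N(x)$ and append $\omega$ to it.
The resulting list $\omega'$ has length at most $2n$, and $N(x)\le\|J_{\omega'}x\|$.
Call $r$ bad if $|d(v,o)-r|<2m$ for some $v\in\omega$ and $o\in\omega'$.
There are at most $8mn^2$ bad values.
Their contribution to $\|J_{\omega'}x\|^2$ is at most $8mn^2\Gamma\|x\|_2^2/L\le\eps^2\|x\|_2^2$.

Join two vertices of $\omega$ when their distance is less than $2m$, and call the connected components clusters.
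If $r$ is not bad, then no ball $B(o,r)$ with $o\in\omega'$ separates two joined vertices.
So each cluster $A$ lies in a single cell of $\omega$, with center $o(A)$, and in a single cell of $\omega'$, with center $o'(A)$.
Distinct clusters in the same cell give orthogonal vectors.
The contributions of $r$ to $\|J_\omega x\|^2$ and $\|J_{\omega'}x\|^2$ are therefore
\[
\frac1L\sum_A|x1_A|^2_{o(A)}\qquad\text{and}\qquad\frac1L\sum_A|x1_A|^2_{o'(A)} .
\]
By \eqref{eq:root}, the second is at most $100$ times the first. This proves \eqref{eq:sparse}.

\emph{Step 3: parts (i) and (ii).}
With $\omega=(v)$, inequality \eqref{eq:sparse} gives $\|e_v\|^2\le100+2\eps^2\le11^2$.
If $u,v$ are neighbors and $\omega=(u,v)$, then both vertices lie in the first cell for every $r$.
Hence $\|J_\omega(e_u-e_v)\|=|e_u-e_v|_u\le2\eps$, and so $\|e_u-e_v\|^2\le406\eps^2\le(21\eps)^2$. This proves (i).

Put $f_v(x)=\langle J_{(v)}x,J_{(v)}e_v\rangle$.
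Since $\|J_{(v)}e_v\|=\|a_0\|\in[1/2,1]$, this functional has norm at most one and $f_v(e_v)\ge1/4$.
The value $f_v(e_u)$ is a multiple of $\langle a_{d(u,v)},a_0\rangle$, which vanishes when $d(u,v)\ge m$. This proves (ii).

\emph{Step 4: martingales with a bounded square function.}
For a predictable sequence $x_1,\dots,x_h$ put
\[
M_k=\sum_{j\le k}\sigma_jx_j,\qquad S_k(v)=\Big(\sum_{j\le k}x_j(v)^2\Big)^{1/2},
\]
\[
I_1=\big(\E N(M_h)^2\big)^{1/2},\qquad I_2=\Big(\sum_k\E N(x_k)^2\Big)^{1/2}.
\]
Let $\kappa$ be the probability that some $x_k$ is nonzero.
We claim that if $\eps\|S_h\|_p\le1$ holds surely, then
\begin{equation}\label{eq:two}
I_1\le10I_2+12\sqrt\kappa,\qquad I_2\le10I_1+12\sqrt\kappa .
\end{equation}

The sets $A_k=\{v:S_k(v)>\tau\}$ are predictable and increasing, and $|A_h|\le(\eps\tau)^{-p}\le n$.
Write $x_k'=x_k1_{A_k}$ and $x_k''=x_k-x_k'$.
Let $M_h'$, $I_1'$ and $I_2'$ be the quantities above for the sequence $\{x_k'\}$.
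For every $v$,
\[
\sum_kx_k''(v)^2\le\min\{\tau,S_h(v)\}^2\le\tau^{2-p}S_h(v)^p .
\]
Summing over $v$ and using the definition of $\tau$ gives
\[
\Gamma\,\E\Big\|\sum_k\sigma_kx_k''\Big\|_2^2=\Gamma\sum_k\E\|x_k''\|_2^2\le\Gamma\tau^{2-p}\eps^{-p}\kappa=\kappa .
\]
Since $N^2\le\Gamma\|\cdot\|_2^2$, it follows that $|I_1-I_1'|\le\sqrt\kappa$ and $|I_2-I_2'|\le\sqrt\kappa$.

Let $\omega_k$ list the elements of $A_k$ in their order of entry, with ties broken by a fixed order on $\V$.
Then $\omega_k$ is predictable, it is an initial segment of $\omega_h$, and it contains the support of $x_k'$.
By Step 1, $J_{\omega_h}x_k'=J_{\omega_k}x_k'$. Hence
\[
J_{\omega_h}M_h'=\sum_k\sigma_kJ_{\omega_k}x_k'
\]
is a sum of martingale differences in a fixed Hilbert space. By orthogonality,
\[
H^2:=\E\|J_{\omega_h}M_h'\|^2=\sum_k\E\|J_{\omega_k}x_k'\|^2 .
\]
Since $\|S_h\|_2\le\|S_h\|_p$, we also have
\[
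\eps^2\,\E\|M_h'\|_2^2=\eps^2\sum_k\E\|x_k'\|_2^2\le\kappa .
\]
Applying \eqref{eq:sparse} to $M_h'$ and to each $x_k'$ shows that $I_1'$ and $I_2'$ both lie in $[H,\,10H+\sqrt\kappa]$. This proves \eqref{eq:two}.

\emph{Step 5: part (iii).}
Let $x_1,\dots,x_h$ be an arbitrary predictable sequence. We use the square function inequality
\begin{equation}\label{eq:square}
\E\|S_h\|_p^2\le C\,\E\|M_h\|_p^2,\qquad p\in[3/2,2].
\end{equation}
To see that its constant is universal, recall that $\ell_p$ embeds isometrically in $L_{3/2}$, which is a UMD space (Hyt\"onen et al., 2016, Ch.~4).
Hence $\E\|\sum_k\sigma_k'\sigma_kx_k\|_p^2\le C\,\E\|M_h\|_p^2$ for an independent sequence of signs $\{\sigma_k'\}$.
Khintchine's inequality in each coordinate, together with Jensen's inequality, then gives \eqref{eq:square}.

Define the predictable nondecreasing sequence
\[
\Lambda_k=\max\Big\{\eps\|S_k\|_p,\ \max_{j\le k}N(x_j),\ \max_{0\le j<k}N(M_j)\Big\}.
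\]
We have $N(x_j)\le N(M_j)+N(M_{j-1})$.
So Doob's inequality and \eqref{eq:square} give $\E\Lambda_h^2\le C\,\E\|M_h\|^2$.

For $l\in\mathbb Z$ consider the predictable sequence
\[
x_k^{(l)}=2^{-l}x_k1\{2^{l-1}<\Lambda_k\le2^l\}.
\]
The indices $k$ selected by the indicator form an interval. If this interval is $\{k_1,\dots,k_2\}$, then
\[
N\Big(\sum_k\sigma_kx_k^{(l)}\Big)\le2^{-l}\big(N(M_{k_1-1})+N(M_{k_2-1})+N(x_{k_2})\big)\le3 .
\]
The sequence $\{x_k^{(l)}\}$ also satisfies the hypothesis of Step 4, because $\eps\|S_{k_2}\|_p\le2^l$.
For this sequence, $I_1\le3\sqrt\kappa$ and $\kappa\le\Pp(\Lambda_h>2^{l-1})$.
So \eqref{eq:two} gives $I_2^2\le42^2\,\Pp(\Lambda_h>2^{l-1})$.
Each nonzero $x_k$ is selected by exactly one $l$. Therefore
\[
\sum_k\E N(x_k)^2\le42^2\sum_{l\in\mathbb Z}4^l\,\Pp(\Lambda_h>2^{l-1})\le C\,\E\Lambda_h^2\le C\,\E\|M_h\|^2 .
\]
Finally, $\sum_k\|x_k\|_p^2\le\|S_h\|_p^2$ by the reverse Minkowski inequality in $\ell_{p/2}$.
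Together with \eqref{eq:square}, this proves (iii).

\emph{Step 6: part (iv).}
Let $\{x_k\}$ be deterministic, normalized so that $\sum_k\|x_k\|^p=1$.
Then $\eps^p\|S_h\|_p^p\le\sum_k\eps^p\|x_k\|_p^p\le1$ and $I_2\le1$.
So \eqref{eq:two} gives $I_1\le22$.
By Kahane's inequality,
\[
\eps^2\,\E\|M_h\|_p^2\le C\eps^2\big(\E\|M_h\|_p^p\big)^{2/p}\le C\eps^2\|S_h\|_p^2\le C .
\]
Hence $\E\|M_h\|^2\le C$, which is (iv).
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Amorino, C., Brownlees, C. and Ghosh, A. (2025). Concentration inequalities for suprema of empirical processes with dependent data via generic chaining with applications to statistical learning. arXiv preprint.

Andrews, D. W. K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.} 62.

Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115.

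Benyamini, Y. and Lindenstrauss, J. (2000). \emph{Geometric Nonlinear Functional Analysis}. American Mathematical Society.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum.

Calinescu, G., Karloff, H. and Rabani, Y. (2004). Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34.

Charikar, M., Makarychev, K. and Makarychev, Y. (2010). Local global tradeoffs in metric embeddings. \emph{SIAM J. Comput.} 39.

Day, M. M. (1941). Some more uniformly convex spaces. \emph{Bull. Amer. Math. Soc.} 47.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. \emph{Z. Wahrsch. Verw. Gebiete} 62.

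Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10.

Enflo, P. (1972). Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.} 13.

Hyt\"onen, T., van Neerven, J., Veraar, M. and Weis, L. (2016). \emph{Analysis in Banach Spaces, Volume I}. Springer.

Jiang, W. and Tanner, M. (2010). Risk minimization for time series binary choice with variable selection. \emph{Econometric Theory} 26.

Kondo, T. (2012). CAT(0) spaces and expanders. \emph{Math. Z.} 271.

Kwapie\'n, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.} 44.

Lafforgue, V. (2008). Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.} 143.

Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. \emph{Combinatorica} 8.

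Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES} 119.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.} 17.

Ozawa, N. (2004). A note on non-amenability of $B(\ell_p)$ for $p=1,2$. \emph{Internat. J. Math.} 15.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20.

Pisier, G. (2010). Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.} 208.

Pytlik, T. and Szwarc, R. (1986). An analytic family of uniformly bounded representations of free groups. \emph{Acta Math.} 157.

Scholze, F. A. and Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

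Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82.

Srebro, N., Sridharan, K. and Tewari, A. (2011). On the universality of online mirror descent. \emph{Advances in Neural Information Processing Systems} 24.

Valette, A. (1990). Cocycles d'arbres et repr\'esentations uniform\'ement born\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I} 310.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.

Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

\endgroup
\end{document}
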